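\documentclass[11pt,a4paper]{article}
\usepackage{fullpage}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{enumitem}
\usepackage{tikz}
\usetikzlibrary{arrows.meta}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{claim}[thm]{Claim}
\theoremstyle{definition}
\newtheorem{rem}[thm]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\opt}{\mathrm{opt}}
\newcommand{\optz}{\mathrm{opt}_{\mathbb{Z}}}
\newcommand{\val}{\mathrm{val}}
\newcommand{\Sat}{\mathrm{Sat}}

\title{Inverse shortest paths with $k$ weight functions:\\ the factor $k$ is best possible}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the inverse shortest path problem of B\'erczi, Mendoza-Cadena and Varga, one is given an $s$-$t$ path $P$ in a digraph $D=(V,A)$ and conservative weight functions $w_1,\dots,w_k$. One seeks a vector $p$ of minimum $\ell_1$-norm such that $P$ is a shortest simple $s$-$t$ path for every $w_i-p$. The modified weights are not required to be conservative. Treating the weight functions separately gives a $k$-approximation.

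We prove that, for every fixed $k\ge 2$, this factor is best possible in three senses, even for nonnegative weights and Hamiltonian $P$. Achieving a smaller constant ratio is NP-hard. Unconditionally, it requires linear programs of size $2^{\Omega(|V|^{1/3})}$ if the weights enter only the objective, and do so linearly. For integer $p$, it is $\Sigma_2^p$-hard. We also show that the multi-commodity flow min-max formula stated for this problem is not valid in general. It is correct for acyclic digraphs, but in the worst case it overestimates the optimum by a factor of exactly $k$.
\end{abstract}

\section{Introduction}

An inverse optimization problem asks for the smallest change of the weights that makes a prescribed solution optimal. B\'erczi, Mendoza-Cadena and Varga \cite{BMV} proposed a version in which one change has to serve several weight functions. For shortest paths, an \emph{instance} consists of a digraph $D=(V,A)$, vertices $s,t\in V$, an $s$-$t$ path $P$, and weight functions $w_1,\dots,w_k\in\R^A$ that are \emph{conservative}, that is, have no negative directed cycle. A \emph{deviation vector} $p\in\R^A$ is \emph{feasible} if
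\begin{equation}\label{eq:feas}
(w_i-p)(P)\le (w_i-p)(Q)\qquad\text{for every $s$-$t$ path $Q$ and every $i=1,\dots,k$.}
\end{equation}
Paths are always directed and simple. We write $\opt$ for the minimum of $\|p\|_1$ over feasible vectors, and $\optz$ for the minimum over feasible integer vectors.

For $k=1$, a single shortest path computation solves the problem. For larger $k$, the sum of the $k$ separate solutions is feasible and has norm at most $k\cdot\opt$. This method makes no attempt to share changes between the weight functions. We show that its guarantee nevertheless cannot be improved.

\paragraph{Previous work.}
The min-max theorem for $k=1$ is due to Hajdu, see \cite[Theorem~7]{BMV}. For general $k$, Theorem~9 of \cite{BMV} states that $\opt$ equals the value of a multi-commodity flow problem, and that an optimal deviation vector can be found in polynomial time.\footnote{All our references to \cite{BMV} are to the arXiv version of January 2022.} The same paper singles out Hamiltonian input paths as a well-behaved case, in which it suffices to change weights on $P$. It also gives an example with $\opt=3/2$ and $\optz=2$, but it proves no hardness result. Its theorems on bipartite matchings and arborescences are not affected by what follows.

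Ahuja and Orlin \cite{AO} showed that an $\ell_1$ inverse problem is tractable if the underlying problem is tractable for \emph{all} linear objectives. This does not apply to simple paths, for which arbitrary weights are NP-hard. Bulut and Ralphs \cite{BR} proved coNP-completeness for inverse mixed integer programming, and Ley and Merkert \cite{LM} studied integer deviations under the $\ell_1$-norm. Gr\"une et al.\ \cite{GHJ} proved $\Sigma_2^p$-completeness for the partial inverse versions, with bounds on the weights, of many NP-hard problems. In our setting there are no bounds, the whole solution is prescribed, and both the shortest path problem and its inverse are easy for each $w_i$ alone. The inapproximability results of Bley \cite{Bley} and Ahmadian et al.\ \cite{ABSS} concern a different task, namely finding small positive integer lengths under which several prescribed paths are the unique shortest ones.

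\paragraph{Our results.}
We first show that Theorem~9 of \cite{BMV} is false as stated, already for $k=2$ and three vertices. The reason is that a decrease needed for one weight function may create a negative cycle for another. The flow formula always lies between $\opt$ and $k\cdot\opt$. It equals $\opt$ if no arc of $P$ lies on a cycle, and it equals $k\cdot\opt$ on suitable instances (Theorem~\ref{thm:flow}).

Our main results show that this factor is inherent in the problem. Fix $k\ge2$ and $1\le\rho<k$. The following statements hold even if all weights are nonnegative and $P$ is Hamiltonian.
\begin{itemize}[itemsep=2pt]
\item Approximating $\opt$ within $\rho$ is NP-hard. In fact, for $0/1$ weights it is NP-hard to distinguish $\opt=1$ from $\opt=k$, and the decision problem is coNP-complete (Theorem~\ref{thm:np}).
\item There are digraphs on which every linear program that approximates $\opt$ within $\rho$ has $2^{\Omega(|V|^{1/3})}$ inequalities. Here, as in the flow formula, the feasible region is independent of the weights and the objective is linear in them. No complexity assumption is needed (Theorem~\ref{thm:lp}).
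\item For integer weights, approximating $\optz$ within $\rho$ is $\Sigma_2^p$-hard (Theorem~\ref{thm:sigma}). Hence, unless the polynomial hierarchy collapses, no polynomial-time algorithm with an NP oracle has a better constant ratio than $k$ shortest path computations.
\end{itemize}
These bounds refer to feasibility as defined in \cite{BMV}, that is, to \eqref{eq:feas}. If one also demands that each $w_i-p$ be conservative, the real-valued problem becomes a linear program of polynomial size, and our bounds do not apply. The flow formula fails for that variant too, by an unbounded factor (Remark~\ref{rem:cons}).

All three bounds come from one construction. It uses a contracted form of the switch of Fortune, Hopcroft and Wyllie \cite{FHW}, and the encoding of satisfiability by paths with forbidden pairs \cite{GMO}. The main difficulty is that a decrease on an arc of $P$ works against every competing path that misses this arc. To force the full factor $k$, the competitors for different weight functions must miss disjoint parts of $P$. We therefore run $P$ through all the gadgets, in such a way that its arcs create no harmful shortcuts. The second bound also relies on a theorem of Braun and Pokutta \cite{BP}. The third uses list decoding, following the use of dispersers and codes for hardness of approximation in the polynomial hierarchy by Umans \cite{Umans} and Mossel and Umans \cite{MU}.

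\medskip

Section~\ref{sec:prelim} collects notation and tools, and Section~\ref{sec:flow} examines the flow formula. The construction is given in Section~\ref{sec:constr}. It is applied to real deviation vectors in Section~\ref{sec:real} and to integer ones in Section~\ref{sec:int}.

\section{Preliminaries}\label{sec:prelim}

\paragraph{Basic notation.}
Let $[k]=\{1,\dots,k\}$. We write $\chi_S$ for the characteristic vector of a set $S$ and $\triangle$ for symmetric difference. For a vector $p$, let $p(S)=\sum_{e\in S}p(e)$ and $|p|(S)=\sum_{e\in S}|p(e)|$. A path is identified with its arc set or its vertex sequence, and $P[u,v]$ is the subpath of $P$ from $u$ to $v$. In an undirected graph, $\delta(U)$ and $E[U]$ are the sets of edges with exactly one end and with both ends in $U$. To \emph{approximate $\opt$ within $\rho$} means to compute a number between $\opt$ and $\rho\cdot\opt$, and similarly for $\optz$. In algorithmic statements, all input numbers are rational.

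\paragraph{Deviation vectors.}
Condition \eqref{eq:feas} says that $p(P)-p(Q)\ge w_i(P)-w_i(Q)$. The left side is at most $|p|(P\triangle Q)$, with equality if $p\ge0$ on $P$ and $p\le 0$ elsewhere. Hence $\opt$ is the value of the covering program
\begin{equation}\label{eq:cover}
\min\big\{\hat p(A)\bigm| \hat p\in\R^A_+,\ \hat p(P\triangle Q)\ge w_i(P)-w_i(Q)\text{ for all $i$ and all $s$-$t$ paths $Q$}\big\}.
\end{equation}
By duality, it is also the value of the packing program
\begin{equation}\label{eq:pack}
\max\Big\{\sum_{i,Q}\lambda_{i,Q}\big(w_i(P)-w_i(Q)\big)\Bigm| \lambda\ge0,\ \sum_{i,Q:\,e\in P\triangle Q}\lambda_{i,Q}\le1\text{ for all $e\in A$}\Big\}.
\end{equation}
Put $\Delta_i=w_i(P)-\min_Q w_i(Q)$. The next lemma is immediate from \cite[Lemma~4 and Theorem~7]{BMV}; we include the short argument.

\begin{lem}\label{lem:sum}
We have $\opt\ge\max_i\Delta_i$. A feasible vector of norm $\sum_i\Delta_i\le k\cdot\opt$ can be found in polynomial time, and it is integral if the weights are.
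\end{lem}
\begin{proof}
The lower bound follows from \eqref{eq:cover}. Let $\mathrm{dist}_i(v)$ be the $w_i$-distance from $s$ to $v$. Set $p_i(uv)=w_i(uv)+\mathrm{dist}_i(u)-\mathrm{dist}_i(v)\ge0$ for $uv\in P$, and $p_i=0$ elsewhere. Then $\|p_i\|_1=\Delta_i$. Every arc $uv$ of an $s$-$t$ path satisfies $(w_i-p_i)(uv)\ge \mathrm{dist}_i(v)-\mathrm{dist}_i(u)$, with equality on $P$. So $P$ is shortest for $w_i-p_i$. It remains shortest if its arcs are decreased further, and therefore $\sum_i p_i$ is feasible.
\end{proof}

\paragraph{Relaxations of the matching polytope.}
We use the following case of \cite[Theorem~3.1]{BP}, which strengthens a theorem of Rothvoss \cite{Roth}.

\begin{thm}[Braun and Pokutta]\label{thm:BP}
Fix $0<\varepsilon<1$. Let $\nu$ be even and let $E$ be the edge set of the complete graph on $[\nu]$. Suppose that an affine image in $\R^E$ of a polyhedron $K^*$ contains $\chi_M$ for every perfect matching $M$, and that all points $y$ of this image satisfy $y(E[U])\le(|U|-1+\varepsilon)/2$ for every $U\subseteq[\nu]$ of odd size. Then every description of $K^*$ has $2^{\Omega(\nu)}$ inequalities.
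\end{thm}

\paragraph{List decoding.}
The \emph{graph} of a polynomial $f$ over the field $\F_q$ is the set $\{(x,f(x))\mid x\in\F_q\}$. The following is the polynomial reconstruction theorem of \cite{GS}.

\begin{thm}[Guruswami and Sudan]\label{thm:GS}
Given a prime $q$, an integer $d\ge1$ and a set $Y\subseteq\F_q^2$, one can list, in time polynomial in $q$ and $d$, all polynomials of degree at most $d$ whose graph contains more than $\sqrt{d|Y|}$ points of $Y$.
\end{thm}

\section{The multi-commodity flow formula}\label{sec:flow}

Let $\mu$ be the maximum of $\sum_{i\in[k]}\big(w_i(P)-w_i\cdot x_i\big)$ over all $s$-$t$ flows $x_1,\dots,x_k\in\R^A_+$ of value $1$ that satisfy
\begin{equation}\label{eq:cap}
\sum_{i\in[k]}x_i(e)\le1\quad(e\in A-P),\qquad\qquad \sum_{i\in[k]}x_i(e)\ge k-1\quad(e\in P).
\end{equation}
Theorem~9 of \cite{BMV} asserts that $\opt=\mu$. The correct relation is the following.

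\begin{thm}\label{thm:flow}
Every instance satisfies $\opt\le\mu\le k\cdot\opt$. If no arc of $P$ lies on a directed cycle, then $\mu=\opt$. For every $k\ge2$, there is an instance with $k+1$ vertices and $0/1$ weights such that $\opt=1$ and $\mu=k$.
\end{thm}
\begin{proof}
Let $\lambda$ be optimal in \eqref{eq:pack}, and put $x_i=\chi_P+\sum_Q\lambda_{i,Q}(\chi_Q-\chi_P)$. The packing constraints imply that $x_i\ge0$ and that \eqref{eq:cap} holds. Each $x_i$ is a flow of value $1$, and the two objective values agree. Thus $\opt\le\mu$.

Conversely, take optimal flows and write $x_i$ as $\sum_Q\lambda_{i,Q}\chi_Q$ plus a nonnegative combination of cycles, where $\lambda\ge0$ and $\sum_Q\lambda_{i,Q}=1$. Since $w_i$ is conservative,
\[
\mu\le\sum_{i,Q}\lambda_{i,Q}\big(w_i(P)-w_i(Q)\big)\le\sum_i\Delta_i\le k\cdot\opt .
\]
If no cycle contains an arc of $P$, then \eqref{eq:cap} still holds after the cycles are removed. In that case $\lambda$ is feasible in \eqref{eq:pack}, so $\mu\le\opt$.

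For the last statement, let $P$ be the path $s=v_0,v_1,\dots,v_k=t$, and fix $\kappa\ge k$. Add $\kappa$ parallel copies of the arc $st$ and of each reverse arc $v_jv_{j-1}$. Let $w_i$ be $1$ on $v_{i-1}v_i$ and $0$ elsewhere. The only $s$-$t$ paths are $P$ and the copies of $st$. Hence $\Delta_i=1$, and decreasing any one arc of $P$ by $1$ is feasible, so $\opt=1$. Let $x_i$ send one unit along the $i$th copy of $st$ and, for each $j\ne i$, one unit around the cycle formed by $v_{j-1}v_j$ and the $i$th copy of $v_jv_{j-1}$. Then \eqref{eq:cap} holds and $w_i\cdot x_i=0$, so $\mu=k$.
\end{proof}

\begin{rem}\label{rem:cons}
The proof in \cite{BMV} starts by certifying the optimality of $P$ with a potential, which exists only if the modified weights are conservative. Requiring this in the definition does not save the formula. Consider the example above, and let $p$ be feasible with every $w_i-p$ conservative. Fix $\ell\in[\kappa]$, and let $e_0$ and $e_j$ be the $\ell$th copies of $st$ and $v_jv_{j-1}$. Conservativeness of $w_i-p$ for some $i\ne j$ gives $p(v_{j-1}v_j)\le-p(e_j)$. Therefore
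\[
1\le p(P)-p(e_0)\le\sum_{j=0}^k|p(e_j)|.
\]
Summing over $\ell$ gives $\|p\|_1\ge\kappa$, whereas $\mu=k$ for every $\kappa\ge k$.
\end{rem}

\section{Instances built from Boolean formulas}\label{sec:constr}

Throughout this section, $k\ge2$, $\varphi$ is a CNF formula with nonempty clauses in the variables $X_1,\dots,X_N$, and $n\in[N]$. Let $\Sat(\varphi)\subseteq\{0,1\}^N$ be the set of satisfying assignments. We build an instance in which each $w_i$ has one competitor of $P$ for each satisfying assignment. The first $n$ variables decide which shared arcs of $P$ this competitor misses, and the other variables decide its weight.

\subsection{The construction}

List the clauses $C_j=(X_j\vee\overline X_j)$ for $j\in[N]$, followed by the clauses $C_{N+1},\dots,C_L$ of $\varphi$. An \emph{occurrence} is a literal together with a clause of this list that contains it. A \emph{conflict} is a pair $(o_0,o_1)$, where $o_0$ is an occurrence of some $\overline X_j$ and $o_1$ is an occurrence of $X_j$. Every occurrence belongs to at least one conflict. Number the conflicts $1,\dots,h$.

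\paragraph{Vertices.}
The \emph{shared} vertices are $s$ and
\begin{equation}\label{eq:shared}
m_n,\ z_n,\ m_{n-1},\ z_{n-1},\ \dots,\ m_1,\ z_1,\ m_0=v_0,\ v_1,\ \dots,\ v_{2k}=t.
\end{equation}
The other vertices form $k$ disjoint \emph{blocks}. We describe block $i$, omitting the index $i$ from the names of its vertices. They are $a_0,\dots,a_h$, $b_0,\dots,b_h$ and $r_0,\dots,r_L$, with the single identification $r_L=b_h$, and for each $\ell\in[h]$ the six vertices of the sequence
\[
H_\ell=(\alpha^\ell_0,\ \beta^\ell_0,\ \gamma^\ell_0,\ \alpha^\ell_1,\ \beta^\ell_1,\ \gamma^\ell_1).
\]

\paragraph{The input path.}
The \emph{spine} of a block is the path
\[
b_0,\ b_1,\ \dots,\ b_h=r_L,\ r_{L-1},\ \dots,\ r_0,\ a_0,\ H_1,\ a_1,\ H_2,\ \dots,\ H_h,\ a_h .
\]
The path $P$ starts at $s$, runs through the spines of blocks $1,\dots,k$ in this order, and ends with the sequence \eqref{eq:shared}. It is Hamiltonian. Let $g_i$ be the arc of $P$ entering block $i$, let $u_i$ be its tail, and put $f_j=z_jm_{j-1}$ for $j\in[n]$.

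\paragraph{Arcs.}
The digraph $D$ contains $P$, the arcs $m_jm_{j-1}$ for $j\in[n]$, and the following arcs for each block $i$. An arc that is already on the spine is not added again.
\begin{itemize}[itemsep=2pt]
\item \emph{Switches.} For each $\ell\in[h]$, take the directed $6$-cycle through $H_\ell$ in the given order, and the arcs
\[
a_{\ell-1}\alpha^\ell_\sigma,\qquad \alpha^\ell_\sigma b_{\ell-1},\qquad \beta^\ell_\sigma a_\ell,\qquad b_\ell\gamma^\ell_\sigma\qquad(\sigma=0,1);
\]
see Figure~\ref{fig:switch}. If the $\ell$th conflict is $(o_0,o_1)$, then $\beta^\ell_\sigma\gamma^\ell_\sigma$ is called a \emph{gate} of $o_\sigma$.
\item \emph{Routes.} For each occurrence $o$ in a clause $C_j$, link the gates of $o$ by new arcs, in any order, into a path from $r_{j-1}$ to $r_j$. This path is the \emph{route} of $o$. Its inner vertices are the ends of the gates of $o$, with one exception: for $j\in[n]$, the route of $\overline X_j$ in $C_j$ also passes through $z_j$, just before $r_j$.
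\item \emph{Connectors.} Add the four arcs $u_iv_{2i-1}$, \ $v_{2i-1}a_0$, \ $v_{2i-2}r_0$ \ and \ $b_0v_{2i}$.
\end{itemize}
Let $A_i$ consist of the arcs of the spine, switches, routes and connectors of block $i$, together with $g_i$, $v_{2i-2}v_{2i-1}$ and $v_{2i-1}v_{2i}$. Let $T_j=\{m_jz_j,\,f_j,\,m_jm_{j-1}\}$. The sets $A_1,\dots,A_k,T_1,\dots,T_n$ are pairwise disjoint. Let $D_i$ be the subgraph of $D$ with arc set
\[
(P\cup A_i\cup T_1\cup\dots\cup T_n)-g_i .
\]

\begin{figure}[t]
\centering
\begin{tikzpicture}[scale=1,>={Latex[length=6pt,width=5pt]},
 vx/.style={draw,circle,minimum size=25pt,inner sep=0pt,font=\small}]
\node[vx] (a) at (0,1) {$a_{\ell-1}$};
\node[vx] (b) at (0,-1) {$b_{\ell-1}$};
\node[vx] (al0) at (2.2,1) {$\alpha_0$};
\node[vx] (al1) at (2.2,-1) {$\alpha_1$};
\node[vx] (be0) at (4,2) {$\beta_0$};
\node[vx] (ga0) at (4,-2) {$\gamma_0$};
\node[vx] (be1) at (7.4,1) {$\beta_1$};
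\node[vx] (ga1) at (7.4,-1) {$\gamma_1$};
\node[vx] (a2) at (9.4,2) {$a_\ell$};
\node[vx] (b2) at (9.4,-2) {$b_\ell$};
\draw[->,line width=1.6pt] (a)--(al0);
\draw[->,line width=1.6pt] (al0)--(be0);
\draw[->,line width=1.6pt] (be0)--(a2);
\draw[->,line width=1.6pt] (b2)--(ga0);
\draw[->,line width=1.6pt] (ga0)--(al1);
\draw[->,line width=1.6pt] (al1)--(b);
\draw[->] (a)--(al1); \draw[->] (al1)--(be1); \draw[->] (be1)--(a2);
\draw[->] (b2)--(ga1); \draw[->] (ga1)--(al0); \draw[->] (al0)--(b);
\draw[->,dashed] (be0)--(ga0); \draw[->,dashed] (be1)--(ga1);
\end{tikzpicture}
\caption{The $\ell$th switch, with its two gates dashed. A path that crosses the switch and later returns along the thick arcs can use the gate $\beta_1\gamma_1$ in between, but not the gate $\beta_0\gamma_0$.}
\label{fig:switch}
\end{figure}

\paragraph{Weights.}
Let $\tau\ge0$, and let $c\in\R^N_+$ satisfy $c_1=\dots=c_n=0$. Define
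\[
w_i(e)=\begin{cases}
\tau&\text{if $e$ is not an arc of $D_i$,}\\
c_j&\text{if $e$ is the first arc of the route of $X_j$ in $C_j$ in block $i$, where $j\in[N]$,}\\
0&\text{otherwise.}
\end{cases}
\]
The first arc of a route is not on $P$, so $w_i(P)=w_i(g_i)=\tau$. We denote the instance by $I(\varphi,n,\tau,c)$. It can be built in time polynomial in $k$ and the size of its data. The pair $(D,P)$ does not depend on $(\tau,c)$, and the weights are nonnegative and linear in $(\tau,c)$.

\subsection{Paths and assignments}

For $\xi\in\{0,1\}^N$, let $Z(\xi)=\{j\in[n]\mid\xi_j=0\}$. Every satisfying assignment gives a path that is close to $P$.

\begin{lem}\label{lem:complete}
For every $i\in[k]$ and $\xi\in\Sat(\varphi)$, there is an $s$-$t$ path $Q$ with $w_i(Q)=c\cdot\xi$ and $P\triangle Q\subseteq A_i\cup\bigcup_{j\in Z(\xi)}T_j$.
\end{lem}
\begin{proof}
Exactly one member of the $\ell$th conflict $(o_0,o_1)$ is false under $\xi$; call it $o_{\sigma(\ell)}$. Using the vertices of block $i$, form $Q$ as follows.
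\begin{enumerate}[itemsep=0pt]
\item Follow $P$ from $s$ to $u_i$, then go to $v_{2i-1}$ and $a_0$.
\item For $\ell=1,\dots,h$, continue through $\alpha^\ell_{\sigma(\ell)},\ \beta^\ell_{\sigma(\ell)},\ a_\ell$.
\item Follow $P$ from $a_h$ to $v_{2i-2}$, but for $j\in Z(\xi)$ replace $m_j,z_j,m_{j-1}$ by the arc $m_jm_{j-1}$.
\item Go to $r_0$. For $j=1,\dots,L$, follow the route of a true literal of $C_j$, ending at $r_L=b_h$.
\item For $\ell=h,\dots,1$, continue through $\gamma^\ell_{\sigma(\ell)},\ \alpha^\ell_{1-\sigma(\ell)},\ b_{\ell-1}$.
\item Go to $v_{2i}$ and follow $P$ to $t$.
\end{enumerate}
Steps 2 and 5 meet only gates of false occurrences, and step 4 meets only gates of true ones. The vertex $z_j$ is used in step 3 only if $\xi_j=1$, and in step 4 only if $\xi_j=0$. Hence no vertex is repeated. The path lies in $D_i$ and takes the route of $X_j$ in $C_j$ exactly if $\xi_j=1$, so its weight is $c\cdot\xi$. It agrees with $P$ outside $A_i$ and the sets $T_j$ with $j\in Z(\xi)$.
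\end{proof}

The converse is the main step. It says that a path in $D_i$ either encodes a satisfying assignment or misses all of $f_1,\dots,f_n$.

\begin{lem}\label{lem:sound}
Let $Q$ be an $s$-$t$ path in $D_i$ that contains at least one of $f_1,\dots,f_n$. Then there is $\xi\in\Sat(\varphi)$ such that $w_i(Q)\ge c\cdot\xi$ and $f_j\notin Q$ for all $j\in Z(\xi)$.
\end{lem}
\begin{proof}
All neighbours are taken in $D_i$, and all block vertices belong to block $i$.

Each vertex preceding $u_i$ on $P$ has only its successor on $P$ as an out-neighbour, and $u_i$ has only $v_{2i-1}$. So $Q$ begins with $P[s,u_i]$ followed by $v_{2i-1}$, whose out-neighbours are $v_{2i}$ and $a_0$. No arc leaves the set $\{v_{2i},\dots,v_{2k}\}$, and the arcs entering it are $v_{2i-1}v_{2i}$ and $b_0v_{2i}$. Since $Q$ visits some $z_j$, it follows that
\[
Q=\big(P[s,u_i],\ v_{2i-1},\ Q_0,\ P[v_{2i},t]\big),
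\]
where $Q_0$ is an $a_0$-$b_0$ path that visits some $z_j$.

\begin{claim}\label{cl:switch}
There are paths $Q_1,\dots,Q_h$ such that, for each $\ell\in[h]$, $Q_\ell$ is an $a_\ell$-$b_\ell$ path and, for some $\sigma\in\{0,1\}$,
\[
Q_{\ell-1}=\big(a_{\ell-1},\ \alpha^\ell_\sigma,\ \beta^\ell_\sigma,\ Q_\ell,\ \gamma^\ell_\sigma,\ \alpha^\ell_{1-\sigma},\ b_{\ell-1}\big).
\]
\end{claim}
\begin{proof}
We use induction on $\ell$ and omit the superscript $\ell$. By induction, $Q_{\ell-1}$ visits some $z_j$, and it avoids $b_{\ell-2}$ if $\ell\ge2$. The relevant neighbourhoods are
\[
\begin{array}{c|c@{\qquad\qquad}c|c}
\text{vertex}&\text{out-neighbours}&\text{vertex}&\text{in-neighbours}\\\hline
a_{\ell-1}&\alpha_0,\ \alpha_1&b_{\ell-1}&\alpha_0,\ \alpha_1,\text{ and $b_{\ell-2}$ if $\ell\ge2$}\\
\alpha_\sigma&\beta_\sigma,\ b_{\ell-1}&\alpha_{1-\sigma}&\gamma_\sigma,\ a_{\ell-1}\\
\beta_\sigma&\gamma_\sigma,\ a_\ell&\gamma_\sigma&\beta_\sigma,\ b_\ell
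\end{array}
\]
Thus the second vertex of $Q_{\ell-1}$ is some $\alpha_\sigma$, and its penultimate vertex is $\alpha_0$ or $\alpha_1$. If these coincide, then $Q_{\ell-1}$ has three vertices and visits no $z_j$. So the penultimate vertex is $\alpha_{1-\sigma}$. Consequently, $Q_{\ell-1}$ begins with $a_{\ell-1},\alpha_\sigma,\beta_\sigma$ and ends with $\gamma_\sigma,\alpha_{1-\sigma},b_{\ell-1}$. It does not use the arc $\beta_\sigma\gamma_\sigma$, since it would then consist of these six vertices. Hence $\beta_\sigma$ is followed by $a_\ell$, and $\gamma_\sigma$ is preceded by $b_\ell$.
\end{proof}

The path $Q_h$ is forced to follow $P$ from $a_h$ to $m_n$. Let $R$ be its remaining part, an $m_n$-$r_L$ path. Every arc $f_j$ of $Q$ lies on $R$. Since $Q$ is simple, Claim~\ref{cl:switch} shows that $R$ avoids $v_{2i-1}$, all vertices $a_\ell$ and $\alpha^\ell_\sigma$, and one of the two gates of each switch. Therefore every arc of $R$ is of one of the following kinds:
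\begin{itemize}[itemsep=0pt]
\item an arc of some $T_j$, an arc of $P[v_0,v_{2i-2}]$, or the connector $v_{2i-2}r_0$;
\item a spine arc $r_jr_{j-1}$;
\item an arc of a route.
\end{itemize}
In particular, $R$ can leave a route at an inner vertex only through an arc $f_j$.

Assign \emph{level} $j$ to $m_j$ and $r_j$, level $0$ to $v_0,\dots,v_{2i-2}$, and level $j-\frac12$ to the inner vertices of the routes of $C_j$. These include $z_j$ if $j\le n$.

\begin{claim}\label{cl:route}
If $j\in[L]$ and $R$ visits a vertex of level at most $j-1$, then $R$ contains an entire route of $C_j$.
\end{claim}
\begin{proof}
Consider the last such vertex of $R$. It is not the end vertex $r_L$, so the next arc of $R$ leads to a level above $j-1$. Among the arcs listed, only the first arcs of the routes of $C_j$ do this. The path $R$ follows that route up to $r_j$, because leaving it through $f_j$ would lead back to level $j-1$.
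\end{proof}

Call an occurrence \emph{used} if $R$ contains its entire route. The two members of a conflict cannot both be used, since $R$ avoids one of the two gates of their switch. Set $\xi_j=1$ if some occurrence of the positive literal $X_j$ is used, and $\xi_j=0$ otherwise. Then every used occurrence is true under $\xi$.

As $R$ starts at level $n$, Claim~\ref{cl:route} gives a used occurrence in every $C_j$ with $j>n$. In particular, $\xi\in\Sat(\varphi)$. Moreover, if $n<j\le N$ and $\xi_j=1$, then the used occurrence in $C_j$ is that of $X_j$. Hence $w_i(Q)\ge c\cdot\xi$.

Finally, suppose that $f_j\in Q$. Then $R$ visits $m_{j-1}$, so $C_j$ has a used occurrence by Claim~\ref{cl:route}. It is not that of $\overline X_j$, whose route leaves $z_j$ through the arc $z_jr_j\ne f_j$. Therefore $\xi_j=1$.
\end{proof}

\subsection{Feasible deviation vectors}

The next lemma translates these facts into bounds on deviation vectors.

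\begin{lem}\label{lem:main}
The following hold for the instance $I(\varphi,n,\tau,c)$.
\begin{enumerate}[label=\textup{(\alph*)}]
\item If $p$ is feasible, then for all $i\in[k]$ and $\xi\in\Sat(\varphi)$,
\[
|p|(A_i)+\sum_{j\in Z(\xi)}|p|(T_j)\ge\tau-c\cdot\xi .
\]
\item Let $\pi\ge0$ and $\zeta\in\R^n_+$ satisfy $\zeta([n])\ge\tau$, and $\pi+\zeta(Z(\xi))\ge\tau-c\cdot\xi$ for all $\xi\in\Sat(\varphi)$. Let $p$ be $\pi$ on each $g_i$, $\zeta_j$ on each $f_j$, and $0$ elsewhere. Then $p$ is feasible, and $\|p\|_1=k\pi+\zeta([n])$.
\end{enumerate}
\end{lem}
\begin{proof}
For (a), apply $|p|(P\triangle Q)\ge w_i(P)-w_i(Q)$ to the path of Lemma~\ref{lem:complete}.

In (b), the vector $p$ is nonnegative and supported on $P$. So we must show $p(P-Q)\ge\tau-w_i(Q)$ for every $i$ and every $s$-$t$ path $Q$. If $Q$ is not contained in $D_i$, the right side is at most $0$. If $Q$ contains no $f_j$, the left side is at least $\zeta([n])\ge\tau$. In the remaining case, take $\xi$ from Lemma~\ref{lem:sound}. Since $g_i\notin Q$,
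\[
p(P-Q)\ge\pi+\zeta(Z(\xi))\ge\tau-c\cdot\xi\ge\tau-w_i(Q).\qedhere
\]
\end{proof}

\section{Real deviation vectors}\label{sec:real}

We first rule out better polynomial-time algorithms, and then better linear programs. Both arguments use the construction with $n=1$.

\subsection{Hardness of approximation}

\begin{thm}\label{thm:np}
Fix $k\ge2$. It is NP-hard to distinguish instances with $\opt=k$ from instances with $\opt=1$, even if all weights are $0$ or $1$ and $P$ is Hamiltonian. Hence approximating $\opt$ within any $\rho<k$ is NP-hard. Deciding whether $\opt\le B$ for a given number $B$ is coNP-complete.
\end{thm}
\begin{proof}
Given a CNF formula $\psi$ in $X_2,\dots,X_N$, let $\varphi=X_1\wedge\psi$ and consider $I(\varphi,1,1,0)$. The path formed by $P[s,u_i]$, the arc $u_iv_{2i-1}$ and $P[v_{2i-1},t]$ has $w_i$-weight $0$. So $\Delta_i=1$ for all $i$, and $1\le\opt\le k$ by Lemma~\ref{lem:sum}.

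If $\psi$ is satisfiable, then there is $\xi\in\Sat(\varphi)$, and $Z(\xi)=\emptyset$. By Lemma~\ref{lem:main}(a), every feasible $p$ has $|p|(A_i)\ge1$ for all $i$. The sets $A_i$ are disjoint, so $\opt=k$. If $\psi$ is unsatisfiable, then Lemma~\ref{lem:main}(b) applies with $\pi=0$ and $\zeta_1=1$, so $\opt=1$.

For membership in coNP, note that $\opt>B$ is certified by a basic optimal solution of \eqref{eq:pack}. It has at most $|A|$ nonzero entries, each of polynomial encoding length.
\end{proof}

\begin{rem}
If $k$ is part of the input, then approximating $\opt$ within $|V|^{1-\varepsilon}$ is NP-hard for every fixed $0<\varepsilon<1$. Indeed, the reduction has $|V|\le kS$ for an integer $S\ge2$ that is independent of $k$ and polynomial in the size of $\psi$. For $k=S^{\lceil1/\varepsilon\rceil}$ we get $|V|^{1-\varepsilon}\le k^{1-\varepsilon^2}<k$. This is nearly tight. Every $s$-$t$ path other than $P$ misses an arc of $P$, so $(\max_i\Delta_i)\chi_P$ is feasible, and its norm is at most $(|V|-1)\cdot\opt$.
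\end{rem}

\subsection{The size of linear programs}

A \emph{linear formula} for $(D,P,k)$ consists of a nonempty polyhedron $K$, of any dimension, and affine maps $\Lambda_1,\dots,\Lambda_k$ from its ambient space to $\R^A$. None of these may depend on the weights. The \emph{size} of the formula is the number of inequalities describing $K$, and its value is
\[
\val(w_1,\dots,w_k)=\sup\Big\{\sum_{i\in[k]}w_i\cdot\Lambda_i(x)\Bigm| x\in K\Big\}.
\]
It is \emph{$\rho$-approximate} if $\opt\le\val\le\rho\cdot\opt$ for all nonnegative $w_1,\dots,w_k$. By duality, this model also covers minimization programs in which the weights appear only on the right-hand side, linearly. The flow formula is a linear formula of polynomial size, with $\Lambda_i(x)=\chi_P-x_i$, and it is $k$-approximate by Theorem~\ref{thm:flow}.

\begin{thm}\label{thm:lp}
Fix $k\ge2$ and $1\le\rho<k$. There are arbitrarily large digraphs $D=(V,A)$ with a Hamiltonian $s$-$t$ path $P$ such that every $\rho$-approximate linear formula for $(D,P,k)$ has size $2^{\Omega(|V|^{1/3})}$.
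\end{thm}
\begin{proof}
Let $\nu$ be even and let $E$ be the edge set of the complete graph on $[\nu]$. The formula $\varphi$ has the variable $X_1$ and a variable $X_e$ for each $e\in E$. Its clauses are $(X_1)$, the clause $\bigvee_{e\in\delta(v)}X_e$ for each $v\in[\nu]$, and the clause $\overline X_e\vee\overline X_{e'}$ for each two distinct edges with a common end. The satisfying assignments are the vectors $(1,\chi_M)$, where $M$ is a perfect matching. In the list $C_1,\dots,C_L$, each variable has at most three positive and $O(\nu)$ negative occurrences. So $h$, $L$ and $|V|$ are all $O(\nu^3)$.

Take $n=1$. For $\tau\ge0$ and $c\in\R^E_+$, write $\opt(\tau,c)$ for the optimum of $I(\varphi,1,\tau,(0,c))$. Lemma~\ref{lem:main}(a) gives
\begin{equation}\label{eq:M}
\opt(\tau,c)\ge k\big(\tau-c(M)\big)\qquad\text{for every perfect matching $M$.}
\end{equation}
If $|U|$ is odd, then every perfect matching meets $\delta(U)$. So Lemma~\ref{lem:main}(b), with $\pi=0$ and $\zeta_1=1$, gives
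\begin{equation}\label{eq:U}
\opt(1,\chi_{\delta(U)})\le1\qquad\text{for every $U\subseteq[\nu]$ of odd size.}
\end{equation}

Now take a $\rho$-approximate linear formula with polyhedron $K$. The weights are linear in $(\tau,c)$. Hence there are affine maps $\eta_0$ and $\eta$, with values in $\R$ and $\R^E$, such that its value on these instances is
\[
\val(\tau,c)=\sup\{\tau\,\eta_0(x)-c\cdot\eta(x)\mid x\in K\}.
\]
Define
\[
K^*=\big\{(x,y)\in K\times\R^E\bigm| \eta_0(x)\ge k,\ \ \eta(x)\le ky,\ \ y(\delta(v))=1\text{ for all }v\in[\nu]\big\}.
\]
We check that the projection of $K^*$ to $y$ satisfies the hypotheses of Theorem~\ref{thm:BP} with $\varepsilon=\rho/k$.

Suppose that $\chi_M$ is not in the projection for some perfect matching $M$. Then the point $(k,k\chi_M)$ lies outside the nonempty polyhedron
\[
W=\big\{(\vartheta_0,\vartheta)\bigm| \vartheta_0\le\eta_0(x)\text{ and }\vartheta\ge\eta(x)\text{ for some }x\in K\big\}.
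\]
By separation, there is $(\tau,c)$ with $\sup_W(\tau\vartheta_0-c\cdot\vartheta)<k(\tau-c(M))$. The supremum is finite, so $\tau\ge0$ and $c\ge0$, and the supremum equals $\val(\tau,c)$. By \eqref{eq:M}, this gives $\val(\tau,c)<\opt(\tau,c)$, a contradiction.

Next, let $(x,y)\in K^*$ and let $|U|$ be odd. By \eqref{eq:U},
\[
k-k\,y(\delta(U))\le\eta_0(x)-\chi_{\delta(U)}\cdot\eta(x)\le\val(1,\chi_{\delta(U)})\le\rho .
\]
The degree equations now give $y(E[U])=\big(|U|-y(\delta(U))\big)/2\le(|U|-1+\rho/k)/2$.

By Theorem~\ref{thm:BP}, $K^*$ needs $2^{\Omega(\nu)}$ inequalities. Its description has only $O(\nu^2)$ more inequalities than that of $K$, and $\nu=\Omega(|V|^{1/3})$.
\end{proof}

\section{Integer deviation vectors}\label{sec:int}

For integer weights, Lemma~\ref{lem:sum} approximates $\optz$ within $k$, because $\opt\le\optz$. We now show that improving this ratio is hard for the second level of the polynomial hierarchy. We use integrality only through the fact that an integer vector of small norm has small support. The formula $\varphi$ will decode this support and refute every candidate witness found in it.

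\begin{thm}\label{thm:sigma}
Fix $k\ge2$ and $0<\varepsilon<1$. Given a positive integer $q\le|V|$ and an instance with weights in $\{0,q\}$ and Hamiltonian $P$, it is $\Sigma_2^p$-hard to distinguish $\optz\le(1+\varepsilon)q$ from $\optz\ge kq$. Hence approximating $\optz$ within any constant $\rho<k$ is $\Sigma_2^p$-hard. Deciding whether $\optz\le B$ for a given number $B$ is $\Sigma_2^p$-complete.
\end{thm}
\begin{proof}
Membership in $\Sigma_2^p$ follows from \eqref{eq:feas}: guess an integer vector $p$ with $\|p\|_1\le B$, and quantify over all $i$ and $Q$.

For hardness, we reduce from the following $\Sigma_2^p$-complete problem \cite{Stock}. Given a CNF formula $\psi$ and $d\ge1$, decide whether some assignment $\omega\in\{0,1\}^d$ of its first $d$ variables makes the remaining formula $\psi_\omega$ unsatisfiable.

Let $q$ be the least prime with $q\ge k^3d/\varepsilon^2$, and put $\theta=\lfloor\sqrt{kdq}\rfloor$. Then $q=O(d)$ and $k\theta\le\varepsilon q$. For $\omega\in\{0,1\}^d$, let $\Gamma_\omega\subseteq\F_q^2$ be the graph of the polynomial with coefficient vector $\omega$. This polynomial has degree less than $d$, and $|\Gamma_\omega|=q$. Call a set $Y\subseteq\F_q^2$ \emph{admissible} if
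\[
|Y|\le kq,\quad\text{and $\psi_\omega$ is satisfiable for every $\omega$ with $|\Gamma_\omega\cap Y|>\theta$.}
\]

Admissibility has certificates that can be checked in polynomial time. Indeed, if $|Y|\le kq$ and $|\Gamma_\omega\cap Y|>\theta$, then $|\Gamma_\omega\cap Y|>\sqrt{kdq}\ge\sqrt{d|Y|}$. So the verifier can list all such $\omega$ by Theorem~\ref{thm:GS}, and the certificate supplies a satisfying assignment of $\psi_\omega$ for each of them.

Put $n=q^2$ and identify $[n]$ with $\F_q^2$. Applied to this verifier, the Cook--Levin construction yields in polynomial time a CNF formula $\varphi$ such that
\[
\big\{\{j\in[n]\mid\xi_j=1\}\bigm|\xi\in\Sat(\varphi)\big\}
\]
is exactly the family of admissible sets. Consider the instance $I(\varphi,n,q,0)$. Its weights lie in $\{0,q\}$, and $q\le n\le|V|$.

Suppose that $\psi_\omega$ is unsatisfiable for some $\omega$. Then every admissible set $Y$ has $|\Gamma_\omega\cap Y|\le\theta$, that is, $\theta+|\Gamma_\omega-Y|\ge q$. Thus Lemma~\ref{lem:main}(b) applies with $\pi=\theta$ and $\zeta=\chi_{\Gamma_\omega}$. The resulting vector is integral, so
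\[
\optz\le k\theta+q\le(1+\varepsilon)q .
\]

Suppose instead that every $\psi_\omega$ is satisfiable. Then every set of at most $kq$ points is admissible. Assume that $p$ is a feasible integer vector with $\|p\|_1<kq$, and let
\[
Y=\{j\in[n]\mid |p|(T_j)>0\}.
\]
The sets $T_j$ are disjoint and $p$ is integral, so $|Y|<kq$. Hence $Y$ is admissible, and there is $\xi\in\Sat(\varphi)$ with $Z(\xi)=[n]-Y$. Lemma~\ref{lem:main}(a) gives $|p|(A_i)\ge q$ for every $i\in[k]$. Thus $\|p\|_1\ge kq$, a contradiction. Therefore $\optz\ge kq$.
\end{proof}

\end{document}
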